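# Does Altruism Lead to Instability? Sharp Dataset-Size Thresholds for the Core of Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated mean estimation, selfish clients form a core-stable grand coalition whenever no local dataset is larger than the noise-to-bias ratio $\mu_e/\sigma^2$. Recent work on fair federated learning (FL) asserts that this remains true when clients care about their friends. We show that it does not, and that altruism can make *every* coalition structure unstable. We then determine how small the datasets must be to guarantee stability on all friends networks. In units of $\mu_e/\sigma^2$, the threshold is exactly $1/3$ for purely altruistic clients. It is exactly $1/2$ for clients who weigh their own error against the worst error among themselves and their friends, however slight their altruism. Up to these thresholds the grand coalition is core-stable, and above them the core can be empty. For clients who instead use the average error, we find the exact threshold for the grand coalition, which lies strictly between $1/3$ and $1/2$, and show that the core can be empty above $1/2$. Finally, we characterize the size-based aggregation rules that altruism cannot destabilize. On the full range of selfish stability there is exactly one, inverse-variance weighting, and it is always at least as egalitarian as FedAvg.

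## 1 Introduction

Federated learning (FL) lets clients train a shared model without pooling their data. Participation is voluntary, so a federation is at risk whenever some group of clients would prefer to leave. Donahue and Kleinberg [1] studied this problem in a mean estimation model with exact errors. They proved that the grand coalition of selfish clients is core-stable if every client has at most $\mu_e/\sigma^2$ samples [2].

Gao et al. [3] added a friends network to this model and let each client's utility depend on its friends' errors. They asked whether egalitarian fairness causes instability, and presented altruism as a remedy. Their fairness bounds for altruistic clients start from the statement that the selfish stability guarantee extends to each of their altruistic behaviors [3, Corollary 1].

This statement is plausible, since a departure takes data away from the friends left behind. However, a departure also moves the shared model toward those friends. An altruist may therefore leave *in order to help*, and the smaller coalition it leaves behind may then be outbid by another group. This raises three questions: *Can altruism alone destabilize a federation? At what dataset size does this begin? Which aggregation rules prevent it?*

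**Our contributions.** Suppose that every client has at most $c\,\mu_e/\sigma^2$ samples. Table 1 shows how large $c$ can be if stability is to hold for every number of clients and every friends network.

Table 1: Thresholds under FedAvg. The selfishness degree $w\in(0,1)$ is arbitrary, and $c^*(w)\in(1/3,1/2)$ is given in Equation (5).

| Behavior | Grand coalition is core-stable | Some structure is core-stable |
|---|---|---|
| Purely selfish [1, 2] | $1$ | at least $1$ |
| Purely welfare altruistic | $1/3$ | $1/3$ |
| Purely equal altruistic | $1/3$ | $1/3$ |
| Friendly welfare altruistic | $1/2$ | $1/2$ |
| Friendly equal altruistic | $c^*(w)$ | in $[c^*(w),1/2]$ |

Section 5 establishes the last four rows. They refute [3, Corollary 1] for all four altruistic behaviors and replace it with sharp statements. They also show a discontinuity: any positive amount of altruism removes at least half of the stable range.

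Section 6 characterizes the aggregation rules that are immune to altruism. At $c=1$ the rule is unique, and its ratio of worst to best error never exceeds that of FedAvg.

## 2 Related work

**Stability in FL.** The closest works are [1, 2, 3]. Besides the selfish guarantee above, Donahue and Kleinberg showed that the grand coalition is best for everyone under fully personalized models [1], and bounded error ratios within a coalition [4]. We keep one shared model per coalition, as in [3]. Chaudhury et al. [5] use a different core notion as a fairness criterion for a single predictor. Hasan [6] studies Nash-stable clusters through a potential game. To our knowledge, it was not known that the core can be empty when all clients have at most $\mu_e/\sigma^2$ samples.

**Altruism in game theory.** Nguyen et al. [7] introduced altruistic hedonic games, and Rothe and Schlotter [8] studied the complexity of their core stability. Kerkmann et al. [9] extended altruism to friends in other coalitions, and we use their definition of the core. In these works the friends network itself determines the value of a coalition. In FL the values are statistical errors, and the network only determines whose errors a client counts.

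**Monotonicity and weighting.** The idea that stability follows when every member benefits from every newcomer is Sprumont's population monotonicity [10]. Inverse-variance weights are classical in random-effects meta-analysis [11]. Our contribution here is to show that stability under altruism forces these weights.

## 3 Preliminaries

**Model and assumptions.** Client $i$ has $n_i$ samples with mean $\theta_i$ and variance $\epsilon_i^2$. The pairs $(\theta_i,\epsilon_i^2)$ are i.i.d., with $\mu_e=\mathbb E[\epsilon_i^2]>0$ and $\sigma^2=\operatorname{Var}(\theta_i)>0$. A coalition uses a weighted average of its members' sample means.

**Lemma 1** (Theorem 4.2 in [1]) *If a coalition $C$ uses weights $v_j$ that sum to one, the expected squared error of $i\in C$ is*

$$err_i(C)=\mu_e\sum_{j\in C}\frac{v_j^2}{n_j}+\sigma^2\Big(\sum_{j\in C\setminus\{i\}}v_j^2+(1-v_i)^2\Big).\tag{1}$$

We call $x_i=n_i\sigma^2/\mu_e$ the *size* of client $i$, and treat sizes as positive reals. Our FedAvg counterexamples have rational sizes, so integer sample counts realize them. From now on, "error" means the rescaled quantity $h_i=err_i/\sigma^2-1$, which may be negative.

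Until Section 6, every coalition uses FedAvg [12], that is, $v_j\propto n_j$. Then $h_i(C)=h(x_i,C)$, where for any real $v$,

$$h(v,C)=\frac{1+q_C-2v}{N_C},\qquad N_C=\sum_{j\in C}x_j,\qquad q_C=\frac1{N_C}\sum_{j\in C}x_j^2.\tag{2}$$

**Lemma 2** (Merging, Appendix A.1) *Let $S,T$ be disjoint and nonempty. Put $N=N_S+N_T$, $s=N_S/N$ and $t=1-s$. Then*

$$h(v,S)-h(v,S\cup T)=\frac{t}{sN}\big[\,1-2v+(1+s)q_S-s\,q_T\,\big].\tag{3}$$

*This is positive whenever $2v+q_T\le1$. If the sizes, $v$ and $|T|$ stay bounded while $N_S\to\infty$, then*

$$h(v,S\cup T)=h(v,S)+\frac1{N_S^2}\sum_{j\in T}x_j(x_j+2v-1-2q_S)+O(N_S^{-3}).\tag{4}$$

**Fairness definition.** Following [4], we measure the egalitarian fairness of $C$ by $\lambda(C)=\max_{i\in C}err_i(C)/\min_{i\in C}err_i(C)$. A smaller ratio is fairer.

## 4 Game model

Each client $i$ has a set $F_i$ of friends, which excludes $i$. A *coalition structure* $\Pi$ is a partition of the clients, and $h_i(\Pi)$ is the error of $i$ in its own coalition. The grand coalition is $\pi_g$.

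### 4.1 Client behavior

We use the utilities of [3], where lower is better. Let $\operatorname{agg}$ denote the maximum under *welfare* altruism and the mean under *equal* altruism. (The main text of [3] writes a minimum for the worst-off friend. Its Table 1 and its proofs of the fairness bounds use the maximum error, as we do.)

- **Purely selfish:** $u_i=h_i$.
- **Purely altruistic:** $u_i=\operatorname{agg}_{j\in F_i}h_j$, where $F_i\ne\emptyset$.
- **Friendly altruistic:** $u_i=w\,h_i+(1-w)\operatorname{agg}_{j\in F_i\cup\{i\}}h_j$, where $w\in(0,1)$.

Using $h_i$ in place of $err_i$ changes no preference.

### 4.2 Core stability

**Definition 1** (Core [9]) *A nonempty set $S$ blocks $\Pi$ if the utility of each of its members strictly decreases when $S$ becomes a coalition and every $C\in\Pi$ is replaced by $C\setminus S$. A structure is core-stable if no set blocks it. The core is the set of core-stable structures.*

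In particular, when $S$ leaves $\pi_g$, the remaining clients keep federating, as in [3]. Our stability results hold for arbitrary friend sets. All our counterexamples use mutual friendships.

## 5 Stability thresholds under altruistic behaviors

### 5.1 Does altruism lead to instability?

**Example 1** Let $\mu_e=2$, $\sigma^2=1$ and $(n_1,n_2,n_3)=(2,2,1)$, with purely altruistic clients on the path $1-2-3$. Then $err_2(\pi_g)=24/25$, whereas $err_2(\{2,3\})=8/9$. Client 1 helps its only friend by leaving, so $\{1\}$ blocks $\pi_g$.

This locates the gap in [3, Corollary 1]. Selfish stability says that *some* member of each subcoalition weakly prefers $\pi_g$. The proof in [3] takes this to hold for *every* member.

One might hope that another structure is stable instead. The next example shows that this can fail too.

**Example 2** Fix $w\in(0,1)$ and an integer $m\ge\max\{1/w,\,9/(1-w)\}$. Take a clique of $m$ friendly equal altruistic clients of size $1$, and one friendless client $o$ of size $1/2$.

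Suppose that $j$ clique members share a coalition with $o$, and put $b_j=(2j+1)^{-2}$. These *insiders* have error $-b_j$, and all other clique members have error $0$. The error of $o$ is $(4j+1)b_j$, which strictly decreases with $j$.

- If $2j+1\le m$, then $o$ and $j+1$ outsiders block. The utility of these outsiders moves from $-(1-w)jb_j/m$ to $-(w+(1-w)(j+1)/m)\,b_{j+1}$. This is a decrease, because $jb_j/b_{j+1}<j+2$ and $wm\ge1$.
- If $2j+1>m$, then all insiders but one block by leaving. Their utility was at least $-b_j>-1/m^2$, and it becomes $-(1-w)/(9m)\le-1/m^2$.

Hence the core is empty. For $w=1/2$, nineteen clients suffice.

### 5.2 Sharp thresholds

**Proposition 1** (Purely altruistic behaviors, Appendix A.2) *If all sizes are at most $1/3$, then $\{\pi_g\}$ is the unique core-stable structure, whatever the behaviors. For every $c>1/3$, there is an instance with sizes at most $c$ whose core is empty under both purely welfare and purely equal altruism.*

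A pure altruist accepts any personal loss to give a friend a small gain. A friendly altruist does not, so the thresholds for friendly altruism are larger.

**Proposition 2** (Friendly welfare altruistic behaviors, Appendix A.3) *Fix $w\in(0,1)$. The grand coalition is core-stable in every friendly welfare altruistic instance with sizes at most $c$ if and only if $c\le1/2$.*

**Proposition 3** (Friendly equal altruistic behaviors, Appendix A.4) *Fix $w\in(0,1)$. The grand coalition is core-stable in every friendly equal altruistic instance with sizes at most $c$ if and only if $c\le c^*(w)$, where*

$$\frac1{c^*(w)}=\max\Big\{3-2w,\ \max_{0\le t\le1}\Phi_w(t)\Big\},\qquad \Phi_w(t)=t+\frac{2(1-w)(1-t)^2}{wt^2+(1-w)(1-t)^2}.\tag{5}$$

*Moreover, $1/3<c^*(w)<1/2$, and $c^*(w)$ tends to $1/3$ as $w\to0$ and to $1/2$ as $w\to1$.*

The two terms describe two kinds of deviation. The term $3-2w$ comes from expelling a stranger for the benefit of one's friends. The term $\Phi_w(t)$ comes from withdrawing and leaving a fraction $t$ of the data to one's friends.

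Our main construction shows that above $1/2$, reorganizing the federation need not help.

**Proposition 4** (Empty core under any degree of altruism, Appendix A.5) *For every $w\in(0,1)$ and every $c>1/2$, there is an instance with sizes at most $c$ whose core is empty under both friendly welfare and friendly equal altruism.*

### 5.3 Heterogeneous behaviors

Each of our stability proofs shows that a smallest member of the deviating set refuses to leave, and uses only that member's behavior. A mixed population therefore has a core-stable grand coalition whenever $c$ is at most the smallest threshold among the behaviors present. In the other direction, the empty core of Proposition 1 persists if three particular clients are purely altruistic and everyone else is selfish.

## 6 Aggregation rules that withstand altruism

A *size-based rule* is a function $a:(0,c]\to(0,\infty)$, with every coalition using the weights $v_j\propto a(x_j)$. FedAvg is $a(x)=x$. We call a rule *altruism-proof* if $\pi_g$ is core-stable for all sizes in $(0,c]$, all friends networks and all behaviors in Section 4.1.

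**Proposition 5** (Altruism-proof rules, Appendix A.6) *Put $\varphi(x)=a(x)(1+1/x)$. The rule $a$ is altruism-proof if and only if*

$$\varphi(z)+2a(x)\le2\varphi(y)\qquad\text{for all }x,y,z\in(0,c].\tag{6}$$

*For $c>1$ there is no such rule. For $c=1$ the only one, up to scaling, is $a(x)=x/(1+x)$, that is,*

$$v_j\propto\frac1{\sigma^2+\mu_e/n_j}.$$

*In every coalition with sizes at most $1$, replacing FedAvg by this rule increases neither the largest error nor $\lambda$.*

For FedAvg, condition (6) reduces to $1+3c\le2$, which recovers the threshold $1/3$. Discounting large datasets by the factor $1/(1+x)$ restores the whole selfish range, and no other discount does.

## 7 Discussion and Limitations

**The remaining gap.** For friendly equal altruism we determine the threshold for the grand coalition, but we only place the threshold for a nonempty core in $[c^*(w),1/2]$. This interval is about $[0.478,0.5]$ at $w=1/2$ and shrinks to a point as $w\to1$.

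**Worst-case instances.** Near the thresholds, our counterexamples use many clients, disconnected networks and small utility gains. A bound on the number of clients, a restriction on the network or a cost of switching could enlarge the stable range.

**Scope of the model.** Our results rely on the exact errors in Lemma 1. The rule of Proposition 5 requires knowledge of $\mu_e/\sigma^2$, and its guarantee assumes that deviating coalitions use it too.

## 8 Conclusion

Altruism can lead to instability in FL. Under FedAvg it reduces the guaranteed stable range of dataset sizes by a factor between two and three, and it can empty the core in federations where selfish clients would all stay together. Among size-based rules, inverse-variance weighting is the only one that restores the full range, and it does so with no loss of egalitarian fairness.

## A Appendix

A client *gains* if its own error strictly decreases.

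### A.1 Proof of Lemma 2

We have $q_{S\cup T}=sq_S+tq_T$. Multiplying the left side of (3) by $sN$ gives

$$(1-s)(1-2v)+(1-s^2)q_S-st\,q_T=t\,[\,1-2v+(1+s)q_S-sq_T\,].$$

The bracket exceeds $1-2v-q_T$, which gives the positivity claim. For (4), use $t/(sN)=N_T/N_S^2+O(N_S^{-3})$ and $s=1+O(N_S^{-1})$. ∎

**Splitting the grand coalition.** Suppose that all sizes are at most $c$ and that $\pi_g$ splits into $S$ and $T$. Let $\Delta_j$ be $N$ times the increase in the error of $j$. By (3),

$$\Delta_j=\begin{cases}\frac ts\,[\,1-2x_j+(1+s)q_S-sq_T\,],&j\in S,\\[2pt] \frac st\,[\,1-2x_j+(1+t)q_T-tq_S\,],&j\in T.\end{cases}\tag{7}$$

A smallest member $i$ of $S$ has $x_i\le q_S$, so

$$\Delta_i\ge\tfrac ts(1-tq_S-sq_T)\ge\tfrac ts(1-c).\tag{8}$$

For $c\le1$, this recovers the selfish guarantee of [2].

### A.2 Proof of Proposition 1

If all sizes are at most $1/3$, Lemma 2 shows that every client gains from every enlargement of its coalition. Every utility is therefore strictly lower at $\{\pi_g\}$ than at any other structure. This proves the first claim.

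**Construction.** Choose a rational $\varepsilon\in(0,1/60)$ with $1/3+\varepsilon\le c$. Put $d=\varepsilon/2$ and $z=1/3-\varepsilon$. The clients are:

- a clique $D$ of $k$ clients of size $d$;
- a client $f$ of size $1/3+\varepsilon$;
- a set $U$ of three clients of size $z+\eta$, each a friend of $f$;
- a pair $G$ of friends of size $z+4\eta$.

There are no other friendships. Put $H_U=\eta(z+\eta)$ and $H_G=4\eta(z+4\eta)$, so that $0<3H_U<H_G$. Choose a rational $\eta\in(0,\varepsilon/8)$ so small that $3H_U+2H_G<d(z-d)$. Then take $k$ large.

Every $i\ne f$ has $2x_i+\max_jx_j\le1$, so it gains from any enlargement of its coalition. Since $2x_f+d\le1$, client $f$ gains when members of $D$ are added to its coalition.

Apply (4) with a base consisting of $k-1$ or $k$ members of $D$, and note that $1+2d-2x_f=z$. Up to a common factor of order $k^{-2}$ and a remainder $O(k^{-3})$, each further member $j$ contributes

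$$x_j(x_j-z)\ \text{ to the error of }f,\qquad -x_j(1-x_j)\ \text{ to the errors in }D.$$

For $f$, the contributions of members of $U$, $G$ and $D$ are $H_U$, $H_G$ and $-d(z-d)$, respectively. The six clients outside $D$ have sizes in $(0.3,0.35)$, so for them $0.21<x_j(1-x_j)<0.23$.

**Every structure is blocked.** Let $C$ be the coalition of $f$.

1. *$D\not\subseteq C$.* We show that $\pi_g$ blocks. Everyone other than $f$ gains. Adding members of $D$ to $C$ only helps $f$, so for the comparison we may assume that exactly one is missing. The missing clients then contribute at most $3H_U+2H_G-d(z-d)<0$. Hence $f$ gains too.
2. *$D\subseteq C$ and some $u\in U$ lies in $C$.* The departure of $u$ makes its only friend $f$ gain, because $H_U>0$. So $\{u\}$ blocks.
3. *$D\subseteq C$, $C\cap U=\emptyset$ and $C\cap G\ne\emptyset$.* Take $S=D\cup\{f\}\cup U$. Members of $D$ gain because $4\cdot0.21>3\cdot0.23$. Client $f$ gains because $3H_U<H_G$. Members of $U$ were in subsets of $U\cup G$, where errors exceed $0.1$, and now have error $O(1/k)$.
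4. *$C=D\cup\{f\}$.* Take $S=D\cup G$. Members of $D$ gain because $2\cdot0.21>0.23$. The errors in $G$ fall from above $0.1$ to $O(1/k)$.

In cases 3 and 4, every member of $S$ gains and has all its friends in $S$, so $S$ blocks. Hence the core is empty. The same sets block if the clients outside $U$ are selfish. ∎

### A.3 Proof of Proposition 2

Let $c\le1/2$ and suppose that $S$ blocks $\pi_g$. Put $T=\pi_g\setminus S$, and let $i$ be a smallest member of $S$. By (8), $\Delta_i>0$. The maximum error over $F_i\cup\{i\}$ must therefore decrease.

Let $j$ be a smallest member of $F_i\cup\{i\}$. It attains this maximum in $\pi_g$, so

$$\Delta_j<0\qquad\text{and}\qquad h_i(S)<h_j(\pi_g).$$

If $j\in S$, then $x_j=x_i$ and $\Delta_j=\Delta_i>0$. So $j\in T$, and (7) gives $1-2x_j<tq_S-(1+t)q_T$. It follows that

$$1-c<\frac{1-q_S}{s}\le Nh_i(S)<Nh_j(\pi_g)=1-2x_j+sq_S+tq_T<q_S-q_T<c.$$

This contradicts $c\le1/2$. The converse follows from Proposition 4, which is proved independently in Appendix A.5. ∎

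### A.4 Proof of Proposition 3

We have $\Phi_w(0)=2$, $\Phi_w'(0)=1$, $\Phi_w(1)=1$ and $\Phi_w<3$. Thus $\Phi_w$ has an interior maximum, and $1/3<c^*(w)<1/2$. The term $3-2w$ gives the limit as $w\to0$. For the other limit, note that $\Phi_w(t)\le2+t$, and that $\Phi_w(t)\to t$ uniformly on each $[t_0,1]$ with $t_0>0$ as $w\to1$.

**Stability.** Let $c\le c^*(w)$, and let $i$ be a smallest member of a deviating set $S\ne\pi_g$. It suffices to show that $w\Delta_i+(1-w)\Delta_j\ge0$ for every client $j$, since we can then average over $j\in F_i\cup\{i\}$.

For $j\in S$, Equations (7) and (8) give

$$w\Delta_i+(1-w)\Delta_j\ge\tfrac ts\,[\,1-tq_S-sq_T-2(1-w)(c-q_S)\,]\ge\tfrac ts\,[\,1-(3-2w)c\,]\ge0.$$

For $j\in T$, they give $w\Delta_i+(1-w)\Delta_j\ge R_w(q_T)$, where

$$R_w(q)=w\,\tfrac ts\,(1-tc-sq)+(1-w)\,\tfrac st\,\big(1-2c-tc+(1+t)q\big).$$

This function is affine in $q$. The value $R_w(c)$ is a positive multiple of $1-c$, and

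$$R_w(0)=\frac{wt^2+(1-w)s^2}{st}\,\big(1-c\,\Phi_w(t)\big)\ge0.$$

Hence $R_w(q_T)\ge0$.

For the converse, let $c>c^*(w)$. By decreasing $c$ slightly, we may assume that it is rational. One of the following two cases holds.

**Expulsion: $(3-2w)c>1$.** Let $S$ consist of $b$ blocks, each with $L$ clients of size $c$ and $k$ clients of size $d$. The $bL$ clients of size $c$ form a clique. Each client of size $d$ is a friend of the $L$ clients of size $c$ in its block. Let $T$ be one further friendless client of size $c$.

The value $q_S=(Lc^2+kd^2)/(Lc+kd)$ does not depend on $b$. Choose $L$ large, $d$ small and then $k$ large, so that

$$1-c-2(1-w)c\,\tfrac{L}{L+1}+2q_S<0.$$

All friends of $i\in S$ lie in $S$. By (7), the change in its utility has the sign of $1-2\bar x_i+(1+s)q_S-sc$, where

$$\bar x_i=wx_i+(1-w)\operatorname{mean}_{j\in F_i\cup\{i\}}x_j.$$

Clients of size $d$ have $\bar x_i\ge(1-w)cL/(L+1)$. As $b\to\infty$, we have $s\to1$, and $\bar x_i\to c$ for clients of size $c$. So $S$ blocks for large $b$.

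**Withdrawal: $c\,\Phi_w(t)>1$ for some $t\in(0,1)$.** Here $R_w(0)<0$. Let $T$ consist of $L$ clients of size $c$ and many friendless clients of size $d$. Let $S$ consist of clients of size $c$, each a friend of exactly those $L$ clients.

Let $|S|,|T|\to\infty$ with $L$ and $d$ fixed and $N_T/N\to t$. Then $q_T\to d$. For each member of $S$, $N$ times the change in utility tends to $R_{w'}(d)$, where $w'=w+(1-w)/(L+1)$. This is negative for large $L$ and small $d$, so $S$ blocks. ∎

### A.5 Proof of Proposition 4

In the construction, the leaves of several stars withdraw from $\pi_g$ to leave the small clients to their centers. Every resulting side coalition can then be outbid for its small clients.

We may assume that $c\le0.52$ and that $c$ is rational. All sizes chosen below are rational. We use (2) in the form

$$N_C^2\,h(v,C)=\sum_{j\in C}x_j(1+x_j-2v).\tag{9}$$

**Parameters.** Put $\alpha=c(1-c)$ and $\beta=d(2c-1-d)$. Choose $d\in(0,2c-1)$ small, and then $z\in(1/2,c)$ close to $c$, so that

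$$\frac{z^2}{c+2\alpha d/\beta}>c-\frac12+d,\qquad c(1+c-2z)\,\beta<\frac32\,\alpha d(2z-1-d).\tag{10}$$

This is possible. At $z=c$, the first inequality tends to $c(2c-1)>c-1/2$ as $d\to0$, and the second reads $\alpha\beta<\frac32\alpha\beta$.

Fix $x\in(z,c)$. Choose an integer $r$ so large that

$$\frac{xr}{r+2}>z\qquad\text{and}\qquad k:=\Big\lfloor\frac{2r\alpha}\beta\Big\rfloor\ge\frac32(r+1)\frac\alpha\beta.$$

For $1\le l\le k$, let $p_l$ be the largest integer with $p_l\alpha<l\beta$. Then $p_l\le2r$. By (9), a group of $p_l$ clients of size $c$ has negative error when it federates with $l$ clients of size $d$.

When $p_l\ge1$, consider a coalition of $l$ clients of size $d$ and $p_l$ clients of sizes $v_1,\dots,v_{p_l}\in[z,c]$. Let $E_l(v_1,\dots,v_{p_l})$ be the error of its members of size $d$. Since $l\beta\le2p_l\alpha$, this coalition has $q_C\ge z^2/(c+2\alpha d/\beta)$. Therefore (10) gives

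$$\frac{\partial E_l}{\partial v_j}=\frac{2(v_j-\frac12+d-q_C)}{N_C^2}<0.\tag{11}$$

By continuity, we can choose $y\in(x,c)$ such that for every $l$ with $p_l\ge1$,

$$p_l\,y(1-y)<ld(2y-1-d),\qquad E_l(y,\dots,y)<E_l(x,c,\dots,c).\tag{12}$$

Finally, define the finite set

$$Z=\{y\}\cup\Big\{\frac{jx+j'c}{j+j'+1}:\ j,j'\in\mathbb Z,\ \frac r2\le j\le r,\ 0\le j'\le8r\Big\}.$$

The choice of $r$ ensures that $Z\subset(z,c)$.

**Construction.** The friends network consists of:

- $k$ friendless *small* clients of size $d$;
- $r$ *minor stars*, each with a center of size $x$ and eight leaves of size $c$;
- one *major star*, whose center (the *hub*) has size $z$, with $m$ leaves of each size in $Z$.

We call all star members *large*. We let $m\to\infty$ with everything else fixed. Coalitions with boundedly many members have finitely many size profiles. Each strict inequality about their errors therefore holds with a margin $\gamma>0$ independent of $m$.

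We use the following observation for both welfare and equal altruism. If a client's error falls by at least $g>0$ and no friend's error rises by more than $\delta\ge0$, then its utility changes by at most

$$-wg+(1-w)\delta.\tag{13}$$

This is negative if $\delta=0$. It is also negative if $g=\gamma$, $\delta=O(1/m)$ and $m$ is large.

Call a coalition *special* if some member has nonpositive error. Such a member must be large. If a special coalition has $p$ large and $l$ small members, then (9) at $v=c$ gives $p\,z(1+z-2c)\le l\beta$. Since $z(1+z-2c)\ge0.23$ and $\beta\le0.04d$, we obtain

$$ld\ge5.75\,p.\tag{14}$$

Consequently, the special coalitions of any structure contain only $O(1)$ clients in total.

Suppose now that $\Pi$ is core-stable.

**Step 1: there is exactly one non-special coalition.** There is a constant $J$ such that every coalition $C$ with at least $J$ large members has $q_C\ge0.4$. Errors in such a coalition are positive. All its members gain from any enlargement, since the bracket in (3) is at least $1.8-3c>0$.

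Let $K$ be the union of the non-special coalitions. Errors in $K$ are $O(1/m)$, and this remains true if $O(1)$ clients are added or removed. Non-special coalitions with fewer than $J$ large members have errors at least $\gamma$. If $K\notin\Pi$, forming $K$ would thus make all its members gain and affect nobody else. So $K\in\Pi$.

**Step 2: there is a special coalition.** Otherwise $\Pi=\{\pi_g\}$. Let all leaves depart together. For each of the $r+1$ centers left with the small clients, the sum in (9) is at most

$$(r+1)c(1+c-2z)-kd(2z-1-d)<0,$$

by (10) and the choice of $k$. So every center now has error at most $-\gamma$.

A leaf's own error stays positive and changes by $O(m^{-2})$, by (4). The mean of the errors of a leaf and its center falls by at least a positive constant. Their maximum falls by $\Theta(1/m)$: every leaf is strictly larger than its center, so in $\pi_g$ the center's error exceeded the leaf's by $\Theta(1/m)$. Since $w<1$, the leaves block, a contradiction.

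**Step 3: every large member of a special coalition has nonpositive error.** Suppose that a large member $i$ of a special $C\in\Pi$ has positive error, which is then at least $\gamma$. Form $K\cup\{i\}$. All its members gain, by Step 1.

Apply (3) with $S=C\setminus\{i\}$ and $T=\{i\}$. By (14), $s>0.9$ and $q_S\le c^2/5.75+d<0.1$. For $v>1/2$ the bracket is less than $0.2-0.45<0$, so the remaining large members of $C$ also gain. Small clients are nobody's friends. Hence $K\cup\{i\}$ blocks, a contradiction.

Now let $v$ be the least size among the $p$ large members of a special coalition with $l$ small members. By (9),

$$p\alpha\le p\,v(1-v)\le ld(2v-1-d)\le l\beta.$$

Summing over special coalitions shows that at most $2r$ large clients lie outside $K$. If $v<c$, the first inequality is strict, so $p\le p_l$.

**Step 4: a special coalition is outbid.** Fix a special $C\in\Pi$. Let it have $p$ large members, and let $D$ be the set of its $l$ small members. The following cases are exhaustive.

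*(a) $C$ does not meet the major star.* Let $X$ consist of the members of $K$ whose minor star meets $C$, so that $|X|\le8p$. Put $B=K\setminus X$ and $S=B\cup D$. Members of $D$ gain, since their errors fall from at least $\gamma$ to $O(1/m)$.

For $i\in B$, put $\tau=1+2q_B-2x_i-d$, so that $\tau>0.7$. Applying (4) twice with base $B$ gives

$$h_i(S)-h_i(K)\le\frac{\tau\,(8pc-ld)}{N_B^2}+O(m^{-3}).$$

This is negative by (14). Each friend of a member of $S$ lies in $S$ or in an unchanged special coalition. So $S$ blocks.

*(b) $C$ meets the major star and contains fewer than $r/2$ minor centers.* Some large member of $C$ has size below $c$, so $p\le p_l$. The minor centers outside $C$ have more than $4r$ leaves, of which at most $2r$ lie outside $K$. Choose a set $Y\subseteq K$ of $p_l$ such leaves, and put $S=Y\cup D$.

To pass from the size profile of $C$ to that of $S$, add $p_l-p$ clients of size $c$ and then raise all large sizes to $c$. The first operation does not harm $D$, by Lemma 2 and $2d+c<1$. The second makes $D$ gain, by (11).

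Errors in $Y$ fall from positive values to at most $-\gamma$. The centers of these leaves lie outside $C$, so their errors change by $O(1/m)$. By (13), $S$ blocks.

*(c) $C$ contains at least $r/2$ minor centers but not the hub.* Again $p\le p_l$. Let $Y\subseteq K$ consist of $p_l$ major leaves of size $y$, and put $S=Y\cup D$.

Since $C$ has a member of size $x$, the argument in (b) shows that the error of $D$ in $C$ is at least $E_l(x,c,\dots,c)$. By (12), members of $D$ gain, and errors in $Y$ fall to at most $-\gamma$. The hub's error changes by $O(1/m)$. By (13), $S$ blocks.

*(d) $C$ contains at least $r/2$ minor centers and the hub.* Let $X$ be the set of minor-star members of $C$, consisting of $j$ centers and $j'$ leaves. Let $Y\subseteq K$ consist of $j+j'+1$ major leaves of size $(jx+j'c)/(j+j'+1)$. Put $S=(C\setminus X)\cup Y$.

We have $N_Y=N_X$, and the Cauchy–Schwarz inequality gives

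$$\sum_{i\in Y}x_i^2=\frac{N_X^2}{|X|+1}<\sum_{i\in X}x_i^2.$$

Thus $N_S=N_C$ and $q_S<q_C$, so $h(v,S)\le h(v,C)-\gamma$ for every $v$. Members of $C\setminus X$ gain at least $\gamma$. Members of $Y$ are larger than the hub, so by Step 3 their errors fall from positive values to at most $h(z,C)-\gamma\le-\gamma$.

All friends of members of $S$ belong to the major star. Each lies in $S$, in $K\setminus Y$ or in an unchanged special coalition, so its error rises by at most $O(1/m)$. By (13), $S$ blocks.

Every case contradicts the stability of $\Pi$. Hence the core is empty for all sufficiently large $m$. ∎

### A.6 Proof of Proposition 5

Put $A_C=\sum_{j\in C}a(x_j)$ and $\varphi_C=\sum_{j\in C}a(x_j)\varphi(x_j)/A_C$. Lemma 1 gives

$$h_i(C)=\sum_{j\in C}v_j^2\Big(1+\frac1{x_j}\Big)-2v_i=\frac{\varphi_C-2a(x_i)}{A_C}.\tag{15}$$

Let $S,T$ be disjoint and nonempty, let $i\in S$, and put $s=A_S/A_{S\cup T}$. The computation in Appendix A.1 shows that $h_i(S)-h_i(S\cup T)$ is a positive multiple of

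$$(1+s)\varphi_S-s\varphi_T-2a(x_i).\tag{16}$$

**Characterization.** If (6) holds, then (16) is at least $2\inf\varphi-\sup\varphi-2\sup a\ge0$. No split of $\pi_g$ lowers any error, so no split lowers any utility.

Suppose that (6) fails at $(x,y,z)$. Take a clique of $k$ clients of size $y$, together with two mutual friends $f$ and $u$ of sizes $x$ and $z$. Let everyone be purely altruistic. With $i=f$ and $T=\{u\}$, expression (16) tends to $2\varphi(y)-\varphi(z)-2a(x)<0$ as $k\to\infty$. So $\{u\}$ blocks $\pi_g$ for large $k$.

**Uniqueness.** Setting $x=y=z=c$ in (6) gives $c\le1$. Let $c=1$ and take $x=1$. Since $2a(1)=\varphi(1)$, condition (6) gives $\varphi(z)+\varphi(1)\le2\varphi(y)$ for all $y,z$. The choices $y=1$ and $z=1$ give $\varphi\le\varphi(1)$ and $\varphi\ge\varphi(1)$, respectively. Thus $\varphi$ is constant. Conversely, $a(x)=x/(1+x)$ has $\varphi=1$ and $a\le1/2$ on $(0,1]$, so it satisfies (6).

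**Fairness.** Fix a coalition $C$ with sizes at most $1$, and let $a(x)=x/(1+x)$. Under both this rule and FedAvg, errors decrease with size.

By the Cauchy–Schwarz inequality, the weights $a(x_j)/A_C$ minimize the sum in (15). Since $a(x)/x$ is decreasing, they also give the smallest client at least its FedAvg weight. So the largest error does not increase.

Let $x$ be the largest size in $C$, and put $\delta=x-q_C\ge0$. Then

$$(1+x)A_C\le\sum_{j\in C}x_j(1+x-x_j)=N_C(1+\delta).$$

The smallest error under the new rule is therefore

$$\frac{1-x}{(1+x)A_C}\ge\frac{1-x}{N_C(1+\delta)}\ge\frac{1-x-\delta}{N_C},$$

and the right side is the smallest error under FedAvg. Since $err_i=\sigma^2(1+h_i)$, the ratio $\lambda(C)$ does not increase. ∎
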